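# Generic Identification of Multivariate Spatio-Temporal VAR Models on a Grid from One Recorded Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate spatio-temporal vector autoregressive (VAR) models describe $m$ variables at $p$ locations through a cross-variable network and location-specific spatial transition matrices. Their estimation theory usually assumes that all $mp$ series are recorded, although data often omit entire variables and most locations. This paper shows that spatial locality can replace that assumption. We consider four-neighbor grids, Lebesgue-almost all coefficients, and any network in which each variable depends on its own past and has a directed path to a recorded variable. Uniqueness is among models with no more variables than the true one.

The autocovariances of a single variable at $O(m\sqrt p)$ suitably spaced stations of a square grid with side at least $20m$ determine the whole transition matrix, up to a change of basis at each location. A patch of $O(m^2)$ stations does the same near its center, whatever the size of the surrounding system. When the innovations are mutually uncorrelated, the direct effects between recorded series in these regions are determined exactly. If the network is also rigid, as every network without two-cycles is, then the network on all $m$ variables is the unique sparsest one that fits, up to relabeling the unrecorded variables. For Gaussian data, known $m$ and randomly drawn contractive coefficients, an estimator based on the patch recovers this network from $T$ time points with error probability at most $CT^{-c}$, where $C$ and $c$ do not depend on $p$.

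## 1. Introduction

Vector autoregressions are a standard tool for learning directed dependence among time series in economics, neuroscience and environmental science. When the series are numerous, sparsity makes the transition matrix estimable (Basu and Michailidis, 2015). When they are attached to locations, geography supplies a further restriction, because direct effects travel only a short distance in one time step (Schweinberger et al., 2017; Nichol et al., 2026).

For $m$ variables on $p$ locations, Bai (2026) writes the block of the transition matrix from variable $j$ to variable $i$ as
$$B_{ij}=\gamma_{ij}\Theta_{ij},$$
where $\Theta_{ij}$ is supported on a known spatial graph. The support of $\Gamma=(\gamma_{ij})$ is the variable-dependence network, the main output of that paper's climate study. The theory there treats the recorded series as the entire system. The study, however, keeps 25 locations of a continental grid and drops variables with incomplete coverage. Omitted series can both create and conceal Granger causality (Lütkepohl, 1982). This raises the question of whether partial records determine the network of the underlying system at all.

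Several existing methods allow for hidden series.

- Sparse plus low-rank methods require the hidden series to be few (Jalali and Sanghavi, 2012; see also Fesanghary, 2026).
- Geiger et al. (2015) allow as many hidden as recorded series. They need independent non-Gaussian innovations, or else no feedback into the hidden series, in which case finitely many candidates remain.
- Salehkaleybar et al. (2018) assume that the hidden subnetwork is acyclic.
- Matta et al. (2020) recover the subgraph on the recorded nodes for symmetric dynamics on large random graphs.
- Local subspace methods (Haber and Verhaegen, 2014; Yu and Verhaegen, 2018) reconstruct hidden states of networked systems from measured inputs and outputs.

To our knowledge, no previous result recovers, from passive second moments, a directed hidden system with feedback that is arbitrarily many times larger than its recorded part. This paper does so by using the finite speed of propagation. For $k$ steps, a station can be influenced only by the present state within distance $k$. We show that, for suitable regions, the future records that can be influenced only from inside the region generically determine its whole state, up to future noise. Intersecting two such regions isolates the hidden variables at one location.

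The main contributions, all for generic coefficients on four-neighbor grids, are as follows. First, among models with the fewest variables, we identify the transition matrix up to a change of basis at each location. One recorded variable suffices, and the innovation covariance is arbitrary. Second, for uncorrelated innovations, we identify the direct effects between recorded series without any sparsity condition. For rigid networks, the sparsest fit also gives the edges involving variables that are never measured. Third, we construct an estimator whose error bound, for Gaussian data and randomly drawn contractive coefficients, does not depend on $p$. We also show that the number of stations in the first result has the optimal order on a line.

Some ingredients have a history. Predictor spaces are due to Akaike (1974). Intersecting domains of influence is the idea of the boundary control method for wave equations (Belishev, 2007); Blåsten et al. (2023) treat a related inverse problem for graph Laplacians. Certifying generic rank by a forest goes back to Lin (1974). One step below is a zero forcing argument, as in van Waarde et al. (2018), and another resembles the tangent-space argument of Connelly (2005).

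*Outline of this paper.* Section 2 gives the model, the assumptions and the algorithm. Section 3 states the main results, Section 4 examines their limits, and Section 5 concludes. All proofs are in the Appendix.

*Notations.* We write $A'$ for the transpose, $A^+$ for the pseudo-inverse and $\mathbf 1_a$ for a coordinate vector. For a set $\Omega$ of locations, $X_t(\Omega)$ collects all variables at those locations. The matching submatrix of $\mathbf A$ is $\mathbf A[\Omega,\Omega']$, so $\mathbf A[s,s']$ is $m\times m$, and $K[\Omega]$ denotes the matching rows of $K$. On $\mathbb Z^2$, the unit vectors are $e_1,e_2$, the $\ell_1$ norm is $|s|$, and $D(c,\ell)=\{s:|s-c|\le\ell\}$ is called a diamond.

## 2. Model Formulation

Let $G$ be a known graph on $p$ locations, with graph distance $d$, and let $\mathcal J_0=\{(s,s'):d(s,s')\le1\}$. A *node* is a pair $(i,s)$ of a variable and a location. The state $X_t\in\mathbb R^{mp}$ is the stationary solution of
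$$X_t=\mathbf BX_{t-1}+\epsilon_t,\qquad \mathbf B=(\gamma_{ij}\Theta_{ij})_{i,j\le m},\qquad \operatorname{supp}\Theta_{ij}\subseteq\mathcal J_0. \tag{1}$$
Here $\mathbf B$ has spectral radius below one, and $\epsilon_t$ is white noise with covariance $Q$. Thus $\Sigma=\operatorname{Var}(X_t)$ satisfies
$$\Sigma=\mathbf B\Sigma\mathbf B'+Q. \tag{2}$$
We write $Q_s=Q[s,s]$. The *network* $\mathcal G$ has an edge $j\to i$ when $B_{ij}\ne0$. Loops count as edges.

Only the variables $1,\dots,m_0$ are recorded, where $m_0\ge1$, and only at certain locations, called *stations*. A recorded variable at a station is a *sensor*. For each sensor $a$ we observe
$$Y_t(a)=X_t(a)+\eta_t(a).$$
The measurement error $\eta_t$ is white noise, possibly zero. It is uncorrelated across stations and with the process $\epsilon$.

### 2.1 Structure Setup and Model Assumptions

**Assumption 1.** The network $\mathcal G$ contains every loop $i\to i$, every variable has a directed path to a recorded variable, and $Q$ is positive definite.

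Variables with no such path can be deleted without changing $Y$. Let $\mathcal B$ be the linear space of matrices permitted by $\mathcal G$ and $\mathcal J_0$. The phrase "almost every $\mathbf B$" refers to Lebesgue measure on the stable part of $\mathcal B$, with $\mathcal G$ and $Q$ fixed.

**Assumption 2.** One of the following designs holds. Each specifies a working region $\mathcal D$ and a *core* $\mathcal C$.

- **Design P (patch).** The locations include $D(0,\rho+1)$, where $\rho\ge40m+5$. Every location in $\mathcal D=D(0,\rho)$ is a station, and its neighbors are exactly its four lattice neighbors. The rest of $G$ is arbitrary. The core is $\mathcal C=D(0,\rho-40m-4)$.
- **Design R (rectangle).** The graph $G$ is the four-neighbor grid $\{1,\dots,L\}\times\{1,\dots,L'\}$ with $L'\ge1$. For some positive integer $g\le L/(20m)$, any $g$ consecutive locations on a horizontal line include a station. Both $\mathcal D$ and $\mathcal C$ are the whole grid.

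Design P needs $O(m^2)$ stations for every $p$. In Design R, the choice $g=\lfloor L/(20m)\rfloor$ needs at most $40m$ stations per horizontal line, hence at most $40m\sqrt p$ on a square.

**Definition 1 (Rival).** A *rival* is a model of the above form with the same graph $G$, the same sensors and the same autocovariances of $Y$. Its parameters carry a tilde. Its number of variables $\tilde m$, its network and its positive semidefinite covariance $\tilde Q$ are unrestricted, and it need not be generic.

Let $\mathcal P$ be the space of $m\times m$ matrices whose $(i,j)$ entry vanishes unless $j\to i$ is an edge of $\mathcal G$.

**Definition 2 (Rigid network).** The network is *rigid* if there is an $A\in\mathcal P$ such that $AZ-ZA\notin\mathcal P$ for every nonzero skew-symmetric $Z$.

**Remark 1.** Rigidity is a rank condition that depends only on $\mathcal G$. For a network containing all loops, it holds in each of two cases (Appendix D):

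- There is no two-cycle $i\to j\to i$ with $i\ne j$. Longer cycles and any density of edges are allowed.
- The underlying undirected graph is connected and has no cycle of length three or four, and at least one edge is one-way.

### 2.2 Model Parameters Estimation Algorithm

For a set $\Omega$ of locations, stack the future records that the present state outside $\Omega$ cannot yet influence:
$$F_t(\Omega)=\big(Y_{t+k}(a):\ a\text{ a sensor},\ 0\le k<d(a,\Omega^c)\big).$$
For these pairs $(a,k)$, the row $\mathbf 1_a'\mathbf B^k$ vanishes outside $\Omega$. Let $O_\Omega$ be the matrix of these rows, with $m|\Omega|$ columns. Iterating (1) gives
$$F_t(\Omega)=O_\Omega X_t(\Omega)+\zeta_t(\Omega). \tag{3}$$
The term $\zeta_t(\Omega)$ is a linear function of innovations after time $t$ and measurement errors from time $t$ on, all located in $\Omega$. We call $\Omega$ *resolved* if $O_\Omega$ has full column rank.

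The past records serve as instruments. Put
$$W_t=\big(Y_{t-k}(a):\ a\text{ a sensor in }\mathcal D,\ 1\le k\le m|\mathcal D|\big),\qquad K=\operatorname{Cov}(X_t(\mathcal D),W_t).$$
The term $\zeta_t(\Omega)$ is uncorrelated with both $W_t$ and $X_t$.

The algorithm uses Design P with $\rho=40m+5$ and known $m$. For $e\in\{\pm e_1,\pm e_2\}$, let $\Omega_s^e=D(s+20me,20m)$. This diamond has a tip at $s$, and
$$\Omega_s^{e}\cap\Omega_s^{-e}=\{s\},\qquad \Omega_s^e\cap\Omega_{s'}^{-e}=\emptyset\quad\text{if }e\cdot(s-s')>0. \tag{4}$$

Let $\mathcal U$ be the group of matrices $\operatorname{diag}(U_1,U_2)$ in which each $U_k$ is $m\times m$, orthogonal, and fixes the first $m_0$ coordinates. Let $\mathcal P^{2\times2}$ be the space of $2\times2$ block matrices with blocks in $\mathcal P$.

**Algorithm 1.** All covariances are computed from the sample autocovariances of $Y_1,\dots,Y_T$, and all locations $s,s'$ lie in $D(0,4)$.

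1. Let $H_s^e$ be the best approximation of rank $m|\Omega_s^e|$ to $\operatorname{Cov}(F_t(\Omega_s^e),W_t)$. Add the projections onto the row spaces of $H_s^{e_1}$ and $H_s^{-e_1}$. Let the rows of $\bar K_s$ be $m$ leading orthonormal eigenvectors of the sum.
2. Form the state proxies $\xi_t^e(s)=\bar K_s(H_s^e)^+F_t(\Omega_s^e)$.
3. For $|s|\le3$, solve $\operatorname{Cov}(\xi^{e_1}_{t+1}(s),W_t)=\sum_{d(s,s')\le1}\bar{\mathbf B}[s,s']\bar K_{s'}$ by least squares.
4. For $s\neq s'$, set $\bar\Sigma[s,s']=\operatorname{Cov}(\xi_t^e(s),\xi_t^{-e}(s'))$, where $e\cdot(s-s')>0$. For $|s|\le2$, obtain $\bar\Sigma[s,s]$ from the block $[s-e_1,s+e_1]$ of (2), in which $Q$ is taken to vanish. For $|s|\le1$, obtain $\bar Q_s$ from the block $[s,s]$ and symmetrize it.
5. For $s\in\{0,e_1\}$, choose $S_s$ with $S_sS_s'=\bar Q_s$ such that $\operatorname{Cov}(Y_t(s),W_t)\bar K_s'S_s$ is lower triangular with positive diagonal. Let $\widehat A$ have blocks $S_s^{-1}\bar{\mathbf B}[s,s']S_{s'}$ for $s,s'\in\{0,e_1\}$.
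6. Let $\widehat{\mathcal G}$ be a network with the fewest edges whose space $\widehat{\mathcal P}^{2\times2}$ lies within Frobenius distance $T^{-1/4}$ of $U'\widehat AU$ for some $U\in\mathcal U$.

If a required inverse or square root does not exist, the output is arbitrary. Steps 1–5 are linear algebra. Step 6 is an exhaustive search whose size depends only on $m$.

## 3. Theoretical Properties

The main difficulty is that a rival may have arbitrary, possibly degenerate, coefficients. The proofs proceed in two steps. We first show that certain rank conditions on the true model pass to every rival with no more variables. We then verify those conditions for almost every $\mathbf B$ by a combinatorial construction.

### 3.1 Identification

**Theorem 1 (Transition matrix).** *Under Assumptions 1 and 2, the following holds for almost every $\mathbf B$. Every rival with $\tilde m\le m$ has $\tilde m=m$, and there are invertible $m\times m$ matrices $M_s$ such that*
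$$\tilde{\mathbf B}[s,s']=M_s^{-1}\mathbf B[s,s']M_{s'}\qquad\text{for all }s,s'\in\mathcal C. \tag{5}$$
*If $s$ is a station, the first $m_0$ rows of $M_s$ are $(I_{m_0},0)$.*

The ambiguity in (5) is unavoidable, since for any such matrices the process $M_s^{-1}X_t(s)$ is a rival. The next result reduces it when the innovations are uncorrelated, as they are in Bai (2026).

**Theorem 2 (Direct effects and the hidden network).** *Suppose Assumptions 1 and 2 hold and $Q$ is diagonal. For almost every $\mathbf B$, every rival with $\tilde m\le m$ and diagonal $\tilde Q$ has the following properties.*

*(a) We have $Q_s=M_s\tilde Q_sM_s'$ for all $s\in\mathcal C$. Every entry of $\tilde{\mathbf B}$ between two sensors in $\mathcal C$ equals the corresponding entry of $\mathbf B$. In particular, the autocovariances determine the subnetwork of $\mathcal G$ on the recorded variables.*

*(b) Suppose also that $\mathcal G$ is rigid and that $\tilde{\mathcal G}$ has no more edges than $\mathcal G$. Then, after one relabeling of the unrecorded variables, $\tilde{\mathcal G}=\mathcal G$ and every $M_s$, $s\in\mathcal C$, is diagonal.*

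**Remark 2.** Part (a) needs no sparsity, and it allows feedback between recorded and unrecorded variables. In part (b) under Design R, the whole transition matrix is determined apart from the names, signs and units of the unrecorded series. On a square grid with $m_0=1$, the recorded fraction of all series can be $O(p^{-1/2})$.

### 3.2 Estimation Consistency Rate

Generic identification would be of limited statistical use if its conditioning had to deteriorate as the system grows. Under Design P, this does not happen for typical coefficients.

**Assumption 3.** Fix $\beta\in(0,1)$ and $\kappa\geq1$.

- Every row of $\mathbf B\in\mathcal B$ has absolute sum at most $\beta$.
- The rows at locations outside $\mathcal D$ are fixed. The permitted entries of the other rows are random, with joint density at most $\kappa$.
- Given $\mathbf B$, the process is Gaussian. The matrix $Q$ is diagonal with diagonal entries in $[\kappa^{-1},\kappa]$, and the measurement error variances are at most $\kappa$.

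Let $A\in\mathcal P^{2\times2}$ be the restriction of the standardized transition matrix $Q^{-1/2}\mathbf BQ^{1/2}$ to the locations $\{0,e_1\}$.

**Theorem 3 (Error bounds uniform in $p$).** *Suppose Assumptions 1 and 3 hold under Design P with $\rho=40m+5$. There are $C,c>0$, depending only on $(m,\beta,\kappa)$, such that Algorithm 1 satisfies*
$$\mathbb P\Big(\min_{U\in\mathcal U}\|\widehat A-U'AU\|_F>\varepsilon\Big)\le C(T\varepsilon^2)^{-c}\qquad\text{for all }T\ge1,\ 0<\varepsilon\le1 .$$
*If $\mathcal G$ is rigid, then with probability at least $1-CT^{-c}$, the network $\widehat{\mathcal G}$ equals $\mathcal G$ up to relabeling the unrecorded variables. Both probabilities are over the coefficients and the data.*

The estimation error is therefore $O_P(T^{-1/2})$, uniformly over the size, geometry and coefficients of the system outside the patch.

## 4. Performance Limits

Some bound on the rival's number of variables is necessary. With $m+m_0$ variables, a rival can use $X_{t+1}$ as its unrecorded state at time $t$. Each recorded variable then copies its unrecorded counterpart with one lag and no innovation. This reproduces $Y$ with no edges among the recorded variables.

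Such rivals are exceptional. If two models both satisfy the hypotheses of Theorem 1 and lie outside its null sets, applying the theorem to the larger one shows that they can be rivals only when their sizes agree.

The number of sensors must also grow with $m$.

**Proposition 1.** *Let $G$ be connected, let $\mathcal G$ be complete, and suppose that the number $N\geq1$ of sensors satisfies $N<m(|\mathcal J_0|/p-1)$. Then almost every $\mathbf B$ has a rival with $m$ variables for which no matrices $M_s$ satisfy (5) at all locations.*

On a line with $m_0=1$ and $p\ge20m$, fewer than $m$ stations therefore cannot give the conclusion of Theorem 1 for every network, while $40m$ suffice. On a square grid, we do not know whether the factor $\sqrt p$ is needed to recover the whole transition matrix.

## 5. Conclusion and Discussion

This paper studied multivariate spatio-temporal VAR models in which most variables and locations are unrecorded. On four-neighbor grids with generic coefficients, the spatial restriction identifies the smallest model that fits, up to local changes of basis. With uncorrelated innovations, it separates direct effects from hidden confounding. For rigid networks, sparsity then determines the edges among variables that were never measured.

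The results have three main limitations. First, translation-invariant coefficients form a null set and are not covered. The same is true of active blocks $\Theta_{ij}$ whose support is smaller than $\mathcal J_0$. Second, the constants in Theorem 3 are not explicit and may deteriorate rapidly with $m$, and we report no numerical experiments. Third, the constants in Assumption 2 are not optimized, and the 25-station design of Bai (2026) does not meet them. Lemmas 1 and 2(i) below hold on every spatial graph, so they offer a route to other stencils and irregular station layouts.

## Appendix

### A. Comparing a Model with a Rival

In this section all matrices are restricted to the nodes over $\mathcal D$.

**Lemma 1.** *Suppose $K$ has full row rank and $\mathcal D$ is a union of resolved sets. Then a rival with $\tilde m\le m$ has $\tilde m=m$. Moreover, there is an invertible matrix $\mathbf M$, with $\mathbf 1_a'\mathbf M=\mathbf 1_a'$ for all sensors in $\mathcal D$, such that the following hold for all resolved $\Omega,\Omega'\subseteq\mathcal D$.*

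*(i) $\mathbf M[\Omega,\mathcal D\setminus\Omega]=0$.*

*(ii) If all neighbors of $\Omega$ lie in $\mathcal D$, then $(\mathbf B\mathbf M-\mathbf M\tilde{\mathbf B})[\Omega,\mathcal D]=0$.*

*(iii) If $Q,\tilde Q$ are diagonal and $\Omega\cap\Omega'=\emptyset$, then $P=\Sigma-\mathbf M\tilde\Sigma\mathbf M'$ satisfies $P[\Omega,\Omega']=0$.*

*Proof.* Applying (3) to both models gives
$$O_\Omega K[\Omega]=\operatorname{Cov}(F_t(\Omega),W_t)=\tilde O_\Omega\tilde K[\Omega]. \tag{6}$$
The left side has rank $m|\Omega|$, and $\tilde K[\Omega]$ has $\tilde m|\Omega|$ rows. Hence $\tilde m=m$, and $K[\Omega]$ and $\tilde K[\Omega]$ have the same row space.

The resolved sets cover $\mathcal D$, so $K$ and $\tilde K$ also have the same row space. Thus $\tilde K$ has full row rank, and $K=\mathbf M\tilde K$ for a unique invertible $\mathbf M$. Uniqueness gives (i). Then (6) yields $\tilde O_\Omega=O_\Omega\mathbf M[\Omega,\Omega]$, whose rows with $k=0$ say that $\mathbf 1_a'\mathbf M=\mathbf 1_a'$.

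For (ii), compute $\operatorname{Cov}(F_{t+1}(\Omega),W_t)$ in both models:
$$O_\Omega\mathbf B[\Omega,\mathcal D]\mathbf M\tilde K=O_\Omega\mathbf M[\Omega,\Omega]\tilde{\mathbf B}[\Omega,\mathcal D]\tilde K.$$
Cancel $O_\Omega$ and $\tilde K$, and use (i).

For (iii), the terms $\zeta_t(\Omega)$ and $\zeta_t(\Omega')$ are uncorrelated in both models. Hence $O_\Omega\Sigma[\Omega,\Omega']O_{\Omega'}'=\tilde O_\Omega\tilde\Sigma[\Omega,\Omega']\tilde O_{\Omega'}'$. Cancel $O_\Omega$ and $O_{\Omega'}'$, and use (i) again. ∎

### B. Generic Rank Conditions

Draw an *arc* $(j,s')\to(i,s)$ whenever $j\to i$ is an edge of $\mathcal G$ and $(s,s')\in\mathcal J_0$. A set of nodes *drains* to one of its members $a$ if all its nodes have directed paths to $a$ inside the set. The set is *admissible for* $\Omega$ if it drains to a sensor $a$ and has at most $d(a,\Omega^c)$ nodes.

**Lemma 2.** *(i) If the nodes over $\Omega$ can be partitioned into admissible sets, then $\Omega$ is resolved for almost every $\mathbf B$.*

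*(ii) In both designs, $K$ has full row rank for almost every $\mathbf B$.*

*Proof.* The minors in question are rational functions of $\mathbf B$, so one example suffices for each claim. Given a partition into sets that drain to sensors, choose in each set a spanning tree directed toward its sensor. Put distinct numbers $\mu_v\in(0,1)$ on the diagonal at these nodes, nonzero weights on the tree arcs, and zeros elsewhere. Call the result a *forest matrix*. It is stable and belongs to $\mathcal B$.

(i) Let $V$ be a part with sensor $a$. For $v\in V$, the right eigenvector $f_v$ with eigenvalue $\mu_v$ is supported on the path from $v$ to $a$. Normalize it by $f_v(v)=1$. Along an arc into $w$, its entry is multiplied by the arc weight divided by $\mu_v-\mu_w$, so $f_v(a)\ne0$. Since $\mathbf 1_a'\mathbf B^kf_v=\mu_v^kf_v(a)$, the Vandermonde determinant shows that the rows $\mathbf 1_a'\mathbf B^k$, $0\le k<|V|$, span $\mathbb R^V$. By admissibility, they are all rows of $O_\Omega$.

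(ii) Every node over $\mathcal D$ has a path to a sensor within $\mathcal D$, so there is a forest matrix on these nodes. The columns of $K$ are $\mathbf B^k\Sigma\mathbf 1_a$, restricted to $\mathcal D$, for $1\le k\le m|\mathcal D|$. Let $l_v$ be the left eigenvector for $\mu_v$, with $l_v(v)=1$. By the Vandermonde argument, it suffices that $l_v'\Sigma\mathbf 1_a\ne0$ when $a$ is the root of $v$. From (2),
$$l_v'\Sigma\mathbf 1_a=\sum_{u,w}l_v(u)\,Q(u,w)\,(I-\mu_v\mathbf B)^{-1}(a,w).$$
As a function of the weights, each nonzero summand is a multiple of the product of the weights on the paths $u\to v$ and $w\to a$. The monomial of the path $v\to a$ arises only from $u=w=v$, and its coefficient is a nonzero multiple of $Q(v,v)$. Almost every choice of weights therefore works for all $v$. The diagonal entries and the weights may be taken arbitrarily small. ∎

To build admissible partitions, choose a spanning forest of $\mathcal G$ directed toward the recorded variables, and treat its trees separately. The hypotheses below only weaken when $m$ decreases, so we may assume that there is one tree. Label it so that variable 1 is recorded and each $j>1$ has a tree edge $j\to\pi(j)$ with $\pi(j)<j$. Let $\delta_j\le m-1$ be the length of the tree path from $j$ to 1.

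The *depth* of a location is its distance to $\Omega^c$. A *ray* of length $n$ is a path of locations with depths $1,\dots,n$. A *lane* is a directed path of nodes with depths $1,2,3,\dots$ that ends at a sensor. Every lane is admissible.

**Lemma 3.** *Consider a ray of length $n\ge8mg$ on which any $g$ consecutive locations include a station. Its nodes can be partitioned into admissible sets. In this partition, the nodes of depth at most $n/2-m$ lie on $m$ lanes, each of which stays in one variable over those depths.*

*Proof.* Write $(j,x)$ for variable $j$ at depth $x$. Let $z_1<\dots<z_q$ be the depths of the stations in $(n/2,n]$, and set $z_{q+1}=n+1$. Then $q\ge4m$ and $z_{k+1}-z_k\le g$. Define
$$r_k(j)=z_k-\min(\delta_j,\ q+1-k),\qquad 1\le k\le q+1 .$$
These numbers satisfy
$$r_1(j)>n/2-m,\qquad 1\le r_{k+1}(j)-r_k(j)\le g+1,\qquad r_{q+1}(j)=n+1.$$
Moreover, $r_k(\pi(j))-r_k(j)\in\{0,1\}$, and this difference equals 1 when $k\le2m$. For each $k\le q$, the nodes $(j,r_k(j))$ therefore form a copy of the tree, directed to the sensor $(1,z_k)$. Call it copy $k$. Define three kinds of sets.

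- For $1\le j\le m$, let $V_{2j-1}$ be the path that runs from $(j,1)$ to $(j,r_{2j-1}(j))$ and then follows copy $2j-1$ to its sensor. This is a lane.
- For $1\le j\le m$, let $V_{2j}=\{(i,x):i\le j,\ r_{2j-1}(i)\le x<r_{2j+1}(i)\}\setminus V_{2j-1}$.
- For $2m<k\le q$, let $V_k=\{(i,x):i\le m,\ r_k(i)\le x<r_{k+1}(i)\}$.

These sets form a partition. Indeed, for variable $i$, the depths below $r_{2i-1}(i)$ belong to $V_{2i-1}$. For $j=i,\dots,m$, the interval $[r_{2j-1}(i),r_{2j+1}(i))$ belongs to $V_{2j}$, except that its left endpoint may belong to $V_{2j-1}$. The remaining depths belong to the sets of the third kind.

A set $V_k$ of the second or third kind meets each of its variables $i$ in an interval containing $r_k(i)$. Its collection of variables is closed under $\pi$. Hence it drains through copy $k$ to $(1,z_k)$. Its size is at most $2m(g+1)\le n/2<z_k$, so it is admissible. ∎

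A diamond cannot be divided into long rays, because its layers shrink toward the center. The next proof absorbs the short rays by rerouting lanes.

**Lemma 4.** *In Design P, the nodes over any diamond $\Omega\subseteq\mathcal D$ of radius $\ell\ge20m$ can be partitioned into admissible sets.*

*Proof.* Put the origin at the center of $\Omega$. The $m$ nodes there form an admissible set. The other locations are covered by four rotations of the quadrant $\{x\ge1,\ y\ge0,\ x+y\le\ell\}$, in which the depth is $\ell+1-x-y$.

Divide this quadrant into the horizontal rays at heights $y=0,\dots,m-1$ and the vertical rays that end at height $m$. The horizontal rays have length greater than $19m$. There is one vertical ray of each length $1,\dots,\ell-m$.

Apply Lemma 3 with $g=1$ to every ray of length at least $8m$. On the horizontal rays, all nodes of depth at most $8m$ then lie on lanes. Cover each shorter ray by $m$ paths, one in each variable. For the ray of length $k<8m$, these paths stop at depth $k$ and height $m$, and they must be continued.

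For each $k<8m$, replace the lane arcs from depth $k$ to depth $k+1$ on the horizontal rays as follows. Write $[i,y]$ for variable $i$ at height $y$. Let $\sigma_i$ be the increasing bijection from $\{0,\dots,m\}\setminus\{i-1\}$ to $\{0,\dots,m-1\}$. Call $[i,y]$ *marked* if $y<m$ and $i$ lies on the tree path from variable $y+1$ to variable 1, endpoints included. For the nodes of depth $k$ and height $y\le m$:

- an unmarked node $[i,y]$ continues to $[i,\sigma_i(y)]$ at depth $k+1$;
- a marked node $[i,y]$ with $i>1$ continues to $[\pi(i),\sigma_{\pi(i)}(y)]$ at depth $k+1$;
- a marked node $[1,y]$ is a sensor and ends its path.

These moves are defined, because $i\ne y+1$ in the first case and $\pi(i)<y+1$ in the second. They are arcs, because $\sigma_i(y)\in\{y,y-1\}$.

Each node of depth $k+1$ and height below $m$ is uniquely of the form $[i,\sigma_i(y)]$ with $y\ne i-1$. It is entered exactly once. If $[i,y]$ is unmarked, it is entered from $[i,y]$. Otherwise it is entered from $[i',y]$, where $i'$ precedes $i$ on the tree path from $y+1$.

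After these replacements, the affected nodes are partitioned into paths that start at depth 1, gain one unit of depth per step, and end at sensors. These paths are lanes. ∎

### C. Proofs of Theorem 1 and Theorem 2(a)

In Design R, let $x_0=\lceil L/2\rceil$. Write $\mathcal L_x$ for the vertical line with first coordinate $x$, and $\mathcal L_{<x},\mathcal L_{>x}$ for the regions on its two sides. For almost every $\mathbf B$, the following conditions hold.

1. The matrix $K$ has full row rank, by Lemma 2(ii).
2. In Design P, every diamond in $\mathcal D$ of radius at least $20m$ is resolved, by Lemmas 2 and 4. This includes $\mathcal D$ itself.
3. In Design R, the sets $\mathcal L_{<x_0}\cup E$ and $\mathcal L_{>x_0}\cup E$ are resolved for every $E\subseteq\mathcal L_{x_0}$. Each horizontal line meets such a set in a ray of length at least $L/2-1\ge8mg$, so Lemmas 2 and 3 apply.
4. All permitted entries of $\mathbf B$ are nonzero. All principal submatrices of $\mathbf B$, and all blocks $\mathbf B[s,s']$ with $(s,s')\in\mathcal J_0$, are invertible. Their determinants are nonzero polynomials because $\mathcal G$ contains all loops.

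Lemma 1 therefore gives $\tilde m=m$ and the matrices $\mathbf M$ and $P$.

**Design P.** Put $r=\rho-40m-1$, so that $\mathcal C=D(0,r-3)$. For $|s|\le r$, the diamonds $\Omega_s^e$ and their neighbors lie in $\mathcal D$. By (4) and Lemma 1(i), the rows of $\mathbf M$ at $s$ vanish outside $s$. Hence $M_s=\mathbf M[s,s]$ is invertible. Lemma 1(ii) gives $\mathbf B[s,s']M_{s'}=M_s\tilde{\mathbf B}[s,s']$ whenever $|s|\le r-1$ and $d(s,s')\le1$. This proves (5).

Now let $Q$ and $\tilde Q$ be diagonal. Subtracting the two versions of (2) gives, for $|s|,|s'|\le r-1$,
$$(P-\mathbf BP\mathbf B')[s,s']=\begin{cases}Q_s-M_s\tilde Q_sM_s',&s=s',\\0,&s\ne s'.\end{cases} \tag{7}$$
By (4) and Lemma 1(iii), $P[s,s']=0$ for distinct $s,s'\in D(0,r)$. For $|s|\le r-2$, the only location within distance one of both $s-e_1$ and $s+e_1$ is $s$. That block of (7) therefore reads
$$\mathbf B[s-e_1,s]\,P[s,s]\,\mathbf B[s+e_1,s]'=0,$$
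so $P[s,s]=0$. The diagonal blocks of (7) now give $Q_s=M_s\tilde Q_sM_s'$ on $\mathcal C$.

**Design R.** Lemma 1(ii) gives $\mathbf B\mathbf M=\mathbf M\tilde{\mathbf B}$. By Lemma 1(i), $\mathbf M$ is block diagonal, with blocks $\mathcal L_{<x_0}$, $\mathcal L_{>x_0}$ and the individual locations of $\mathcal L_{x_0}$.

Suppose inductively that each location of $\mathcal L_x$ forms a block of $\mathbf M$, and that $R=\mathcal L_{>x}$ forms another. For $s\in\mathcal L_x$, the only neighbor of $s$ in $R$ is $u=s+e_1$. Thus
$$\mathbf B[s,u]\mathbf M[u,R]=M_s\tilde{\mathbf B}[s,R],\qquad \mathbf B[R,s]M_s=\mathbf M[R,u]\tilde{\mathbf B}[u,s].$$
The first equation shows that $\mathbf M[u,R]$ vanishes outside $u$. In the second, the left side has rank $m$ and vanishes outside $u$. Hence $\tilde{\mathbf B}[u,s]$ is invertible, and $\mathbf M[R,u]$ vanishes outside $u$. The induction advances to $x+1$, and the same argument runs to the left. So $\mathbf M=\operatorname{diag}(M_s)$, which proves (5).

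If $Q$ and $\tilde Q$ are diagonal, (7) now holds at all locations. By Lemma 1(iii), $P$ is block diagonal with blocks $\mathcal L_{<x_0}$, $\mathcal L_{x_0}$ and $\mathcal L_{>x_0}$. The block of (7) between the two sides gives
$$\mathbf B[\mathcal L_{<x_0},\mathcal L_{x_0}]\,P[\mathcal L_{x_0},\mathcal L_{x_0}]\,\mathbf B[\mathcal L_{>x_0},\mathcal L_{x_0}]'=0 .$$
Both submatrices of $\mathbf B$ have full column rank, so the rows of $P$ on $\mathcal L_{x_0}$ vanish.

Suppose that the rows of the symmetric matrix $P$ on $\mathcal L_x$ vanish, and that $P[\mathcal L_{<x},R]=0$ for $R=\mathcal L_{>x}$. The block $[\mathcal L_x,R]$ of (7) becomes
$$\mathbf B[\mathcal L_x,\mathcal L_{x+1}]\,P[\mathcal L_{x+1},R]\,\mathbf B[R,R]'=0 .$$
The outer factors are invertible, so both hypotheses hold for $x+1$. Continuing in both directions gives $P=0$. By (7), $Q_s=M_s\tilde Q_sM_s'$ everywhere.

**Stations.** In either design, Lemma 1 shows that at a station in $\mathcal C$,
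$$M_s=\begin{pmatrix}I_{m_0}&0\\M_{21}&M_{22}\end{pmatrix}.$$
This completes Theorem 1. In Theorem 2, $\tilde Q_s$ is invertible because $Q_s$ is. The lower left block of $Q_s=M_s\tilde Q_sM_s'$ then forces $M_{21}=0$, so (5) leaves the entries between sensors unchanged. The core contains a station $s$. By condition 4, an edge $j\to i$ between recorded variables is present exactly when $B_{ij}(s,s)\ne0$. ∎

### D. Proofs of Theorem 2(b) and Remark 1

We use a standard fact (van den Dries, 1998). If the projection of a semialgebraic set has positive measure, then the projection has a $C^1$ section over some nonempty open set.

**Lemma 5.** *Let $\mathcal G$ be rigid. Almost every $A\in\mathcal P^{2\times2}$ has the following property. Suppose $U=\operatorname{diag}(U_1,U_2)$ is orthogonal and $U'AU\in\tilde{\mathcal P}^{2\times2}$, where $\tilde{\mathcal P}$ belongs to a network with no more edges than $\mathcal G$. Then $U_1$ and $U_2$ are signed versions of one permutation matrix $\Pi$, and $\tilde{\mathcal P}=\Pi'\mathcal P\Pi$.*

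*Proof.* Fix $\tilde{\mathcal P}$. The pairs $(A,U)$ that violate the claim form a semialgebraic set. If its projection has positive measure, there is a $C^1$ choice $U(A)$ of violations on an open set. Choose $A$ in this set such that all its permitted entries are nonzero and both $A_{11}$ and $A_{22}$ satisfy Definition 2. These requirements exclude only a proper algebraic subset.

Differentiate $U'AU\in\tilde{\mathcal P}^{2\times2}$ in a direction $E\in\mathcal P^{2\times2}$. The matrix $Z=\dot UU'=\operatorname{diag}(Z_1,Z_2)$ is skew-symmetric and linear in $E$, and
$$\Phi(E):=E+AZ-ZA\ \in\ U\tilde{\mathcal P}^{2\times2}U' .$$
If both diagonal blocks of $\Phi(E)$ vanish, then $A_{kk}Z_k-Z_kA_{kk}\in\mathcal P$ for $k=1,2$. Rigidity then gives $Z=0$ and $\Phi(E)=E$.

In particular, $\Phi$ is injective. Since $\dim\tilde{\mathcal P}\le\dim\mathcal P$, it is onto and the dimensions agree. Applying the same observation to images with a single nonzero off-diagonal block gives
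$$U_1\tilde{\mathcal P}U_2'=\mathcal P=U_2\tilde{\mathcal P}U_1' . \tag{8}$$

Let $\mathcal A=\{S:S\mathcal P\subseteq\mathcal P,\ \mathcal PS\subseteq\mathcal P\}$. This is an algebra containing the diagonal matrices. Every symmetric $S\in\mathcal A$ is diagonal. Indeed, if $S_{ij}\ne0$ with $i\ne j$, then multiplying by diagonal matrices shows that $\mathbf 1_i\mathbf 1_j'-\mathbf 1_j\mathbf 1_i'\in\mathcal A$, contrary to rigidity.

By (8), $U_k\Lambda U_k'\in\mathcal A$ for every diagonal $\Lambda$, so these matrices are diagonal. Hence $U_k$ is a signed version of a permutation matrix $\Pi_k$. Because $A_{kk}$ has full support and the dimensions agree, $\tilde{\mathcal P}=\Pi_k'\mathcal P\Pi_k$.

Together with (8), this shows that $S=\Pi_1\Pi_2'$ satisfies $S\mathcal P=\mathcal P=\mathcal PS$. Thus $S+S'\in\mathcal A$ is diagonal, so $S=I$. The pair $(A,U)$ is not a violation, a contradiction. ∎

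*Proof of Theorem 2(b).* By part (a), $U_s=Q_s^{-1/2}M_s\tilde Q_s^{1/2}$ is orthogonal. By (5), these matrices conjugate $Q^{-1/2}\mathbf BQ^{1/2}$ into $\tilde Q^{-1/2}\tilde{\mathbf B}\tilde Q^{1/2}$ on the core. Diagonal rescaling preserves zero patterns and null sets, so Lemma 5 applies to every adjacent pair of core locations. The core is connected, so the permutation is the same throughout. It fixes the recorded variables because the core contains a station. ∎

*Proof of Remark 1.* Let $\Lambda$ be diagonal with distinct entries. For skew-symmetric $Z$, the matrix $\Lambda Z-Z\Lambda$ is symmetric and has the same support as $Z$. It lies in $\mathcal P$ only if $Z$ is supported on two-cycles. This proves the first case.

For the second, choose $N\in\mathcal P$ such that $J=N-N'$ is nonzero on every undirected edge. If rigidity fails, take solutions $Z_t$ of norm one for $A=\Lambda+tN$, and a subsequential limit $Z$ as $t\to0$. Then $Z$ is supported on two-cycles.

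For nonadjacent $i\neq k$, subtract the $(i,k)$ and $(k,i)$ equations, divide by $t$ and pass to the limit. This gives $(JZ-ZJ)_{ik}=0$. Since there are no short cycles, every undirected path $i,j,k$ satisfies $Z_{ij}/J_{ij}=Z_{jk}/J_{jk}$. By connectedness this ratio is the same on all edges, and it vanishes on the one-way edge. Thus $Z=0$, a contradiction. ∎

### E. Proof of Theorem 3

The constants $C,c$ depend only on $(m,\beta,\kappa)$ and may change from line to line. Every matrix in Algorithm 1 has dimensions bounded in terms of $m$.

*Step 1: exact covariances.* Assume the conditions of Appendix C. By (6), $H_s^e$ has the row space of $K[\Omega_s^e]$. The rows of $K$ are independent, so by (4) the two row spaces in the first step of the algorithm intersect in the row space of $K[s]$. Hence $K[s]=M_s\bar K_s$ for an invertible $M_s$.

With $\Omega=\Omega_s^e$, we have $\bar K_s(H_s^e)^+O_\Omega K[\Omega]=M_s^{-1}K[s]$. Cancelling $K[\Omega]$ and using (3) gives
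$$\xi_t^e(s)=M_s^{-1}X_t(s)+\text{a linear function of }\zeta_t(\Omega_s^e).$$
The algorithm therefore returns the transition blocks, state covariances and innovation covariances of the process $M_s^{-1}X_t(s)$.

Consequently $S_s=M_s^{-1}Q_s^{1/2}U_s$ for some orthogonal $U_s$. The matrix required to be triangular is $(I_{m_0},0)Q_s^{1/2}U_s$, which forces $U_s$ to fix the first $m_0$ coordinates. Thus $\widehat A=U'AU$ for some $U\in\mathcal U$.

*Step 2: conditioning.* Let $\sigma$ be the minimum of the least singular values of $K$, of the matrices $O_{\Omega_s^e}$ with $|s|\le4$, and of the blocks $\mathbf B[s\pm e_1,s]$ with $|s|\le2$. We claim that
$$\mathbb P(\sigma\le\tau)\le C\tau^c. \tag{9}$$

We use the following standard consequence of Cartan's lemma (see Brudnyi, 1999). Let $f$ be holomorphic on a fixed complex neighborhood of a convex body $\mathcal K\subset\mathbb R^k$. Suppose $|f|\le C_0$ there and $\max_{\mathcal K}|f|\ge c_0>0$. Then
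$$\operatorname{vol}\{x\in\mathcal K:|f(x)|\le\tau\}\le C_1\tau^{c_1}, \tag{10}$$
where $C_1,c_1>0$ depend only on $\mathcal K$, the neighborhood, $C_0$ and $c_0$.

Let $\mathcal K$ be the set of permitted rows at $\mathcal D$ with absolute sums at most $\beta$. The functions $\det(O_\Omega'O_\Omega)$ and $\det\mathbf B[s\pm e_1,s]$ come from a finite list of nonzero polynomials, so (10) applies to them.

For complex rows with absolute sums below $\beta_1=(1+\beta)/2$, each entry of $\mathbf B^kQ\mathbf B'^k$ has modulus at most $\kappa\beta_1^{2k}$. Hence $\det(KK')$ is holomorphic and bounded there, uniformly in the outside system.

When the rows at $\mathcal D$ are those of a small forest matrix from Lemma 2(ii), the process $X_t(\mathcal D)$ evolves autonomously. The value of $\det(KK')$ is then nonzero and does not depend on the outside system. Continuity and compactness in $Q[\mathcal D,\mathcal D]$ give a uniform lower bound on $\max_{\mathcal K}\det(KK')$. So (10) applies to this function too. The density bound, and the boundedness of all the matrices involved, give (9).

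*Step 3: perturbation.* Suppose $\sigma\ge\tau$, where $\tau\le1$. The exact matrices satisfy the following bounds.

- The nonzero singular values of $H_s^e$ are at least $\tau^2$.
- The two row spaces being intersected are images of coordinate subspaces under $K$, whose condition number is at most $C/\tau$. Their nonzero principal angles are therefore at least $c\tau$, and the relevant eigenvalue gap is at least $c\tau^2$.
- The singular values of $M_s$ lie in $[\tau,C]$.

Every later matrix that is inverted or factored thus has nonzero singular values in $[c\tau^C,C\tau^{-C}]$.

Let $\Delta$ be the largest error among the sample autocovariances used. The algorithm consists of a bounded number of products, spectral projections, pseudo-inverses at fixed rank, square roots and triangular factorizations. Apply their standard perturbation bounds (Stewart and Sun, 1990), aligning each exact orthonormal basis with its sample version. This is allowed because Step 1 holds for every choice of bases. We obtain
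$$\min_{U\in\mathcal U}\|\widehat A-U'AU\|_F\le C\tau^{-C}\Delta\qquad\text{whenever }\Delta\le c\tau^C.$$

The autocovariances of $Y$ at lag $h$ are bounded by $C\beta^{|h|}$. The Gaussian fourth-moment formula then gives $\mathbb E(\Delta^2\mid\mathbf B)\le C/T$. By (9) and Markov's inequality, the error exceeds $\varepsilon$ with probability at most
$$C\tau^c+C\tau^{-C}(T\varepsilon^2)^{-1}.$$
For $T\varepsilon^2\ge1$, take $\tau$ to be a small negative power of $T\varepsilon^2$. Otherwise the bound is trivial. This proves the first claim.

*Step 4: the network.* Let $\psi(A)$ be the least distance from $U'AU$ to $\tilde{\mathcal P}^{2\times2}$. The minimum is over $U\in\mathcal U$ and over networks that have no more edges than $\mathcal G$ and are not obtained from it by relabeling unrecorded variables.

The function $\psi$ is continuous and semialgebraic, and by Lemma 5 it is positive almost everywhere. Its zero set therefore lies in that of a nonzero polynomial $f$. The Łojasiewicz inequality (Bochnak et al., 1998) gives $|f|^k\le C\psi$ on a bounded ball, for some $k$. Since $A$ has bounded support and bounded density, (10) gives
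$$\mathbb P\big(\psi(A)\le2T^{-1/4}\big)\le CT^{-c}.$$

Suppose this event fails and the estimation error is at most $T^{-1/4}$. Then $\mathcal G$ is feasible in the last step of the algorithm, while none of the networks defining $\psi$ is feasible. The first claim, with $\varepsilon=T^{-1/4}$, completes the proof. ∎

### F. Proof of Proposition 1

Partition all nodes into $N$ sets that drain to the $N$ sensors, with sizes $n_a$. By the proof of Lemma 2(i), the rows $\mathbf 1_a'\mathbf B^k$, $0\le k<n_a$, form an invertible matrix $O$ for almost every $\mathbf B$.

All but $N$ rows of $O\mathbf BO^{-1}$ are fixed coordinate vectors. The rational map $\mathbf B\mapsto O\mathbf BO^{-1}$ therefore has rank at most $Nmp$. By the constant rank theorem, its level set through almost every $\mathbf B$ is locally a manifold of dimension at least
$$m^2|\mathcal J_0|-Nmp>m^2p.$$

The matrices satisfying (5) at all locations form a set of dimension at most $m^2p$. So some $\tilde{\mathbf B}$ in the level set is not among them. The matrix $\mathbf M=O^{-1}\tilde O$ satisfies $\mathbf B\mathbf M=\mathbf M\tilde{\mathbf B}$, and $\mathbf 1_a'\mathbf M=\mathbf 1_a'$ for every sensor. Hence $\mathbf M^{-1}X_t$ is the required rival. ∎

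## References

Akaike, H. (1974). Stochastic theory of minimal realization. *IEEE Trans. Automat. Control* 19.

Bai, P. (2026). High-dimensional multivariate VAR estimation with spatio-temporal structure. arXiv:2605.00806.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Belishev, M. I. (2007). Recent progress in the boundary control method. *Inverse Problems* 23.

Blåsten, E., Isozaki, H., Lassas, M. and Lu, J. (2023). Gel'fand's inverse problem for the graph Laplacian. *J. Spectr. Theory* 13.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brudnyi, A. (1999). Local inequalities for plurisubharmonic functions. *Ann. of Math.* 149.

Connelly, R. (2005). Generic global rigidity. *Discrete Comput. Geom.* 33.

Fesanghary, M. (2026). LUCID: Learning under confounding for inference and discovery in time series. arXiv:2609.31315.

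Geiger, P., Zhang, K., Schölkopf, B., Gong, M. and Janzing, D. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *Proc. ICML*.

Haber, A. and Verhaegen, M. (2014). Subspace identification of large-scale interconnected systems. *IEEE Trans. Automat. Control* 59.

Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *Proc. ICML*.

Lin, C.-T. (1974). Structural controllability. *IEEE Trans. Automat. Control* 19.

Lütkepohl, H. (1982). Non-causality due to omitted variables. *J. Econometrics* 19.

Matta, V., Santos, A. and Sayed, A. H. (2020). Graph learning under partial observability. *Proc. IEEE* 108.

Nichol, J. J., Weylandt, M., Fricke, G. M., Perez-Carrasquilla, J. and Moses, M. E. (2026). M-CaStLe: Uncovering local causal structures in multivariate space-time gridded data. arXiv:2605.00398.

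Salehkaleybar, S., Etesami, J., Kiyavash, N. and Zhang, K. (2018). Learning vector autoregressive models with latent processes. *Proc. AAAI*.

Schweinberger, M., Babkin, S. and Ensor, K. B. (2017). High-dimensional multivariate time series with additional structure. *J. Comput. Graph. Statist.* 26.

Stewart, G. W. and Sun, J.-G. (1990). *Matrix Perturbation Theory*. Academic Press.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

van Waarde, H. J., Tesi, P. and Camlibel, M. K. (2018). Identifiability of undirected dynamical networks: A graph-theoretic approach. *IEEE Control Syst. Lett.* 2.

Yu, C. and Verhaegen, M. (2018). Subspace identification of individual systems operating in a network (SI²ON). *IEEE Trans. Automat. Control* 63.
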